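# Recovering Most Lines of a Random Spectrum up to the Parameter-Counting Density: Resolution and Precision in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral line in dimension $d$ has $d+2$ real parameters and a complex sample has two, so counting allows at most $2/(d+2)$ lines per sample. We show that every smaller density can be handled at a constant signal-to-noise ratio (SNR). The frequencies are assumed independent and uniform, with no separation, and the coefficients i.i.d. with a bounded density and finite variance. Fix such a density and any $\eta>0$. Once the number of samples and the SNR $S$ exceed constants, an explicit estimator misses or invents at most an expected fraction $\eta$ of the lines. On the other lines its errors exceed the single-line Cramér–Rao bound by at most a power of $\log S$, however many samples there are. For fixed $S$ it costs as much as a fast Fourier transform, up to a very large constant. Above the counting density, a fixed fraction of the frequencies cannot be determined even from noiseless samples. The results hold for cubes, balls and other symmetric apertures. For real coefficients the critical density is $1/(d+1)$.

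*Keywords:* line spectral estimation, multidimensional harmonic retrieval, super-resolution, support recovery, Mahler measure

## 1 Introduction

Radar, channel sounding and single-molecule microscopy all lead to observations of the form

$$
y(t)=\sum_{j=1}^k c_j^\star\, e(f_j^\star\cdot t)+w(t),\qquad t\in\Lambda\subset\mathbb Z^d. \tag{1.1}
$$

Here $e(u)=\exp(2\pi i u)$, the frequencies lie on the torus $\mathbb T^d$, and $w$ is white complex Gaussian noise of variance $\sigma^2$. For $d=1$ and $\Lambda=\{-n,\dots,n\}$, Li and Tang [1] proved that atomic norm regularization estimates the frequencies to within a logarithmic factor of the Cramér–Rao bound (CRB). They need a high SNR and a separation of about $2.5/n$, which allows about $0.2$ lines per sample.

Their theorem raises the question of how much resolution must be given up for this precision. For a crowded spectrum, a natural measure of resolution is the number of lines per sample. In several dimensions the known answers are far apart. The standard subspace methods handle a density of order $2^{-d}$ even without noise, while counting parameters only excludes densities above $2/(d+2)$. We show that for random spectra the count gives the right answer. Theorems 2.1 and 2.2 are the formal statements.

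**Theorem 1.1 (Informal).** *Let $\Lambda$ be a cube of $N^d$ samples, let $k=\lfloor\rho N^d\rfloor$, and put $S=N^d/\sigma^2$. Suppose the frequencies are independent and uniform, and the complex coefficients are i.i.d. with a bounded density and $\mathbb E|c_j^\star|^2\le1$.*

*If $\rho<2/(d+2)$ and $\eta>0$, then for $N$ and $S$ above constants there is an estimator which, apart from an expected $\eta k$ missed or spurious lines, achieves*

$$
|\hat f_j-f_j^\star|\le \frac{\sigma(\log S)^A}{N^{1+d/2}},\qquad |\hat c_j-c_j^\star|\le\frac{\sigma(\log S)^A}{N^{d/2}} .
$$

*The exponent $A$ does not depend on $N$ or $S$. For fixed $S$ the running time is $O(N^d\log N)$.*

*If $\rho>2/(d+2)$ and $N$ is large, a fixed fraction of the frequencies cannot be determined even when $\sigma=0$.*

For a single line of unit magnitude, the CRB gives standard deviations of order $\sigma N^{-1-d/2}$ and $\sigma N^{-d/2}$. Below the counting density, the other lines therefore cost a typical line at most a power of $\log S$. Table 1 compares the densities.

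| Result | $d=1$ | $d=2$ | $d=3$ | Spectra | SNR | Lines recovered |
|---|---|---|---|---|---|---|
| Atomic norm [1] | 0.20 | – | – | separated | $S\gtrsim\log N$ | all |
| Hankel matrices [10] | 0.50 | 0.25 | 0.13 | generic | infinite | all |
| Forward–backward matrices [9, 11] | 0.67 | 0.34 | 0.17 | generic | infinite | all |
| **Theorem 2.1** | **0.67** | **0.50** | **0.40** | random | **constant** | all but a fraction $\eta$ |
| Counting bound | 0.67 | 0.50 | 0.40 | | | |

*Table 1. Limiting number of lines per sample, for a cube of samples and complex coefficients.*

## 2 Signal Model and Local Estimation

Let the aperture $\Omega\subset\mathbb R^d$ be a bounded open set with $0\in\Omega=-\Omega$ whose boundary has measure zero. We observe (1.1) on $\Lambda=N\Omega\cap\mathbb Z^d$. The setting of [1] is $\Omega=(-\frac12,\frac12)$ and $N=2n+1$.

The coefficients lie in $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$. Put

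$$
r=\dim_{\mathbb R}\mathbb F,\qquad p=d+r,\qquad \rho^\star=\frac{r\,|\Omega|}{p}.
$$

**Random model.** The frequencies, coefficients and noise samples are all independent. The frequencies are uniform on $\mathbb T^d$. The coefficients have a common density on $\mathbb F$, bounded by $B$, and $\mathbb E|c_j^\star|^2\le1$. Positive intensities are included in the case $\mathbb F=\mathbb R$.

On $\mathbb T^d$, $|\cdot|$ is the wrap-around maximum norm. The degree of a trigonometric polynomial is its largest degree in a single variable. A *spectrum* $\theta$ is a finite list of lines $(f_j,c_j)\in\mathbb T^d\times\mathbb F$. For finite $\Gamma\subset\mathbb Z^d$ write

$$
a_\Gamma(f)=(e(f\cdot s))_{s\in\Gamma},\qquad x_\Gamma(\theta)=\sum_j c_j\,a_\Gamma(f_j).
$$

To measure the error of an estimate $\hat\theta$, pair some of its lines one-to-one with true lines so that $|\hat f-f^\star|\le\tau/N$ and $|\hat c-c^\star|\le\tau$ in each pair. Let $\operatorname{Loss}_\tau(\hat\theta)$ be the least possible number of unpaired lines, counting both true and estimated ones.

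**The estimator.** Let $0<\rho<\rho^\star$. The open sets $\Omega_\gamma=\{\xi:\xi+[-\gamma,\gamma]^d\subset\Omega\}$ increase to $\Omega$ as $\gamma\downarrow0$. Fix $\gamma>0$ with $0\in\Omega_{2\gamma}$ and $p\rho<r|\Omega_{2\gamma}|$. Given $S$, set

$$
R=\tfrac12\log S,\qquad q=\max\{1,\lfloor N/R^3\rfloor\},\qquad \ell=N/q,
$$

$$
\varepsilon=8\ell^{d+1}e^{-R},\qquad \varepsilon'=\varepsilon\ell^{-2d-2},\qquad \Lambda_0=\ell\Omega_{2\gamma}\cap\mathbb Z^d,\qquad \Lambda_1=\ell\Omega_\gamma\cap\mathbb Z^d .
$$

Note that $\min\{N,R^3\}\le\ell\le2R^3$. We abbreviate $a_{\Lambda_i}$ and $x_{\Lambda_i}$ to $a_i$ and $x_i$.

Let $L=L(d,\gamma)$ be the constant of Lemma 4.3, and let $C_1=|\Omega|+2|\Omega|^2(8L)^d$. A spectrum is *admissible* if:

- **(A1)** it has at most $|\Omega|\ell^d$ lines, and $\ell^{-2d}\le|c_j|\le\ell^d$ for all $j$;
- **(A2)** $|f_i-f_j|\ge\ell^{-3}$ for $i\ne j$;
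- **(A3)** at most $C_1\ell^d$ ordered pairs $(i,j)$, including those with $i=j$, satisfy $|f_i-f_j|<3L/\ell$.

Split $\mathbb T^d$ into the $q^d$ standard half-open cubes of side $1/q$, called *cells*. For each cell $I$ do the following.

1. *Window and decimate.* With the window $\chi_I$ of Lemma 4.6, compute
$$z_I(s)=\sum_u\hat\chi_I(u)\,y(qs+u),\qquad s\in\Lambda_1 .$$
The window has degree at most $\gamma N$, so only observed samples occur.
2. *Search.* Consider pairs of spectra $(\theta',\zeta')$ whose real coordinates are multiples of $\varepsilon'$, with frequencies represented in $[0,1)^d$. Require that $\theta'$ is admissible, that $\zeta'$ has at most $\ell^d/R$ lines with coefficients bounded by $\ell^d$, and that
$$\|z_I-x_1(\theta')-x_1(\zeta')\|_\infty\le\varepsilon/2 .$$
Choose such a pair with the fewest lines in $\theta'$. If there is none, return nothing for this cell.
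3. *Return.* For each line $(f',c')$ of $\theta'$, output $(f,c')$, where $f\in I$ and $qf=f'$ modulo $1$.

The spectrum $\zeta'$ absorbs lines near the edge of the cell. The estimator uses neither $k$ nor the law of the coefficients.

**Theorem 2.1.** *Fix $d,\Omega,\mathbb F,B$, a density $0<\rho<\rho^\star$, a margin $\gamma$ as above, and $\eta>0$. There are constants $A,C,N_0,S_0$ with the following property. Let $N\ge N_0$, $S\ge S_0$, $k=\lfloor\rho N^d\rfloor$ and $\sigma^2\le N^d/S$. Under the random model, the estimator satisfies*

$$
\mathbb E\operatorname{Loss}_\tau(\hat\theta)\le\eta k\qquad\text{for}\qquad\tau=\frac{(\log S)^A}{\sqrt S}.
$$

*It uses at most $N^d\big(C\log N+\exp(C(\log S)^{3d+1})\big)$ operations on real numbers.*

Fixing $S$ gives the following consequence.

**Corollary 2.1.** *Under the random model with $\rho<\rho^\star$, fix $\eta,\tau>0$. For all large $N$, a constant SNR and $O(N^d\log N)$ operations suffice to achieve $\mathbb E\operatorname{Loss}_\tau\le\eta k$.*

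Since $k$ is proportional to $N^d$, a constant $S$ means a constant ratio of signal power to noise power in each sample. If $S$ is of order $\log N$, the smallest order allowed in [1], the errors are within a power of $\log\log N$ of the CRB and the running time is $N^{d+o(1)}$.

Unlike [1], the theorem concerns random spectra and allows a small fraction of the lines to be lost. The search in step 2 is exhaustive. The running time is thus a statement about complexity, and we do not propose the estimator for practical use.

The density $\rho^\star$ cannot be increased.

**Theorem 2.2.** *Fix $N$, $k$ and the law of the coefficients in the random model, and put $k^\star=r(|\Lambda|-k)_+/d$. There is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that the following holds for every $\sigma\ge0$ and every estimator returning at most $2k$ frequencies. With probability at least $1-\omega(\tau)$, at most $k^\star$ true frequencies lie within $\tau/N$ of an estimated one.*

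The proof, in Appendix F, is a dimension count. If $k=\lfloor\rho N^d\rfloor$ with $\rho>\rho^\star$, then $k^\star/k\to r(|\Omega|-\rho)_+/(d\rho)<1$. An output of more than $2k$ lines has loss at least $k$. Letting $S\to\infty$ therefore shows that, for small $\eta$, no estimator satisfies the error bound of Theorem 2.1 above $\rho^\star$.

## 3 Prior Art and Inspirations

Most guarantees in noise assume a minimum separation, following Candès and Fernandez-Granda [2]. In one dimension, Moitra [3] located the worst-case limit at $1/n$. Errors within logarithmic factors of the CRB rate are known for atomic norm regularization [1], ESPRIT [4] and Gradient-MUSIC [5]. Separated spectra in several dimensions are treated in [6, 7]. These theorems do not apply here, because a positive fraction of uniformly random frequencies violate any separation of order $1/N$.

A second line of work asks how many generic lines are determined by exact samples. In one dimension the count $2N/3$ is classical [8], and forward–backward smoothing attains it [9]. Multilevel Hankel matrices give about $2^{-d}N^d$ lines [10]. Their forward–backward versions [11] have rank at most about $(1+2^{-1/d})^{-d}N^d$. Coupled tensor decompositions give further uniqueness conditions [12].

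In algebraic geometry, the Alexander–Hirschowitz theorem [13] and its analogue for products of projective lines [14] show that the parameter count gives the generic rank of the Jacobian, with few exceptions. Such results lead to generic uniqueness [15]. They give neither a noise tolerance that is uniform in $N$ nor an efficient algorithm. For compressed sensing with random matrices, Wu and Verdú [16] showed that stable recovery is possible up to the dimension count. We know of no earlier theorem that reaches the counting density at constant SNR for Fourier samples in dimension $d\ge2$, even with unlimited computation.

Several ideas in the proof are borrowed.

- Lemma 4.1 adapts the stationarity argument of Ådlandsvik [17] and of Taveira Blomenhofer and Casarotti [18] to a torus action.
- Deducing uniqueness from a comparison of tangent spaces follows Chiantini and Ottaviani [19].
- Spending a little bandwidth to adjoin further exponentials goes back to Haraux [20].
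- The lower bound for integer polynomials is the basic property of the Mahler measure [21].
- Combining the area formula with Bézout's theorem is standard in quantitative real geometry [22].
- Windowing and subsampling to obtain small problems is familiar from sparse Fourier transforms [23].

The new step is Proposition 4.1. It turns generic rank into approximate uniqueness against all admissible competitors, and loses only a power of the problem size. That loss is small enough to survive localization.

## 4 Proof by Bounding the Volume of Ambiguous Spectra

### 4.1 Proof Outline

After windowing and decimation, each cell becomes a problem on $\mathbb T^d$ with about $\rho\ell^d$ random lines and samples in $\Lambda_1$. We use the following notation for it.

| Symbol | Definition |
|---|---|
| $J_i(\theta)$ | real Jacobian of $x_i$ at $\theta$, with $p$ columns for each line |
| $\operatorname{vol}M$ | $\det(M^{\mathsf T}M)^{1/2}$, the product of the singular values of $M$ |
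| $\mathcal F_Q$ | the filter $(\mathcal F_Qx)(s)=\sum_u\hat Q(u)x(s+u)$, from $\mathbb C^{\Lambda_1}$ to $\mathbb C^{\Lambda_0}$ |

The filter is defined for every trigonometric polynomial $Q$ of degree at most $\gamma\ell$. It satisfies

$$
\|\mathcal F_Q\|\le\|Q\|_\infty,\qquad \mathcal F_Q\,a_1(f)=Q(f)\,a_0(f). \tag{4.1}
$$

**Main logic.** Consider first exact samples of a spectrum $\theta$ with $m$ lines. Below the counting density, $J_0(\theta)$ almost surely has rank $pm$. Suppose a competitor $\theta'$ with $m$ lines has a new frequency $f'$. A filter that vanishes only at $f'$ kills $a_1(f')$ and is injective on the range of $J_1(\theta)$. Hence the equations $x_1(\theta)=x_1(\theta')$ have rank above $pm$. Their solutions form a set of dimension below $pm$, and a random $\theta$ avoids its projection.

With tolerance $\varepsilon$, we replace dimension by volume. Each false line in a well-spread family, at distance $\delta$ from the true frequencies, gains a factor $\varepsilon/\delta$. All other factors cost a power of $\ell$ per line. A positive fraction of false lines is therefore very unlikely once $\delta/\varepsilon$ is a large power of $\ell$. Since $\ell\le2R^3$, this is only a power of $\log S$.

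**Conventions.** Assume $\eta<1/4$, and fix $\rho_1$ with $\rho<\rho_1<r|\Omega_{2\gamma}|/p$. Constants $C$ depend only on the fixed data of Theorem 2.1. Constants $C_0$ are in addition independent of $\eta$. Neither depends on the exponents $A_1,A_2,A$ chosen below. We choose $N_0$ and $S_0$ last. So $\ell$ and $R$ may be assumed large, and $\varepsilon$ smaller than any fixed power of $1/\ell$. Also $\varepsilon\ge e^{-R}$.

We use the following elementary bound twice.

**(P)** If a spectrum has at most $(|\Omega|+2)\ell^d$ lines with coefficients bounded by $\ell^d$, then moving each real coordinate by at most $\varepsilon'$ changes each entry of $x_1$ by at most $C\ell^{2d+1}\varepsilon'\le\varepsilon/4$.

### 4.2 A Formal Proof: From Generic Rank to Stable Recovery

#### 4.2.1 The Jacobian of a random spectrum

**Lemma 4.1 (Generic rank).** *Let $\Gamma=-\Gamma\subset\mathbb Z^d$ be finite, with at most $H$ points on any affine hyperplane. If $p(m+p)<r(|\Gamma|-H)$, then the Jacobian of $x_\Gamma$ has rank $pm$ at almost every spectrum with $m$ lines.*

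*Proof.* See Appendix A.

**Lemma 4.2 (Random spectra are good).** *There is a constant $C_2$ such that a spectrum $\theta$ of $m\le\rho_1\ell^d$ lines drawn from the random model has both of the following properties with probability at least $1-2\eta$.*

1. *Every spectrum within $\varepsilon'$ of $\theta$ in each real coordinate is admissible.*
2. $\operatorname{vol}J_0(\theta)\ge\ell^{-C_2\ell^d}$.

*Proof.* See Appendix B.

A spectrum with these two properties is called *good*.

#### 4.2.2 False lines raise the rank

**Lemma 4.3 (Interpolation).** *There is $L=L(d,\gamma)\ge1$ such that every $L/\ell$-separated set $\{g_i\}\subset\mathbb T^d$ admits real trigonometric polynomials $\Phi_i$ of degree at most $\gamma\ell/5$ with $\Phi_i(g_j)=\mathbf 1_{i=j}$ and $\|\Phi_i\|_\infty\le2$.*

**Lemma 4.4 (Transversality).** *Let $\theta$ be good with $m$ lines, and let $0<\delta\le1$. Let $\xi$ consist of $h\ge0$ lines $(f_i',c_i')$ with $|c_i'|\ge\ell^{-2d}/2$. Suppose the $f_i'$ are $2L/\ell$-separated and at distance at least $\delta$ from the frequencies of $\theta$. Then $[J_1(\theta),J_1(\xi)]$ has a minor of order $pm+h$ whose modulus is at least $\ell^{-C\ell^d}\delta^h$.*

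*Proof of Lemmas 4.3 and 4.4.* See Appendix C.

**Lemma 4.5 (Few spectra have competitors).** *Fix $m\le\rho_1\ell^d$, $0\le h\le m''\le(|\Omega|+2)\ell^d$ and $\varepsilon\le\delta\le1$. Draw $\theta$ with $m$ lines from the random model. Consider the event that $\theta$ is good and that some spectrum $\theta''$ with $m''$ lines has both of these properties:*

1. *its coefficients are bounded by $\ell^d$, and $\|x_1(\theta)-x_1(\theta'')\|_\infty\le\varepsilon$;*
2. *it contains $h$ lines whose coefficients have modulus at least $\ell^{-2d}$ and whose frequencies are $3L/\ell$-separated and at distance at least $\delta$ from those of $\theta$.*

*This event has probability at most*

$$
\ell^{C\ell^d}\,\varepsilon^{p(m-m'')}\,(\varepsilon/\delta)^h .
$$

*Proof.* See Appendix D.

#### 4.2.3 Stable uniqueness in one cell

**Proposition 4.1.** *There is a constant $A_2$ with the following property. Let $\rho\ell^d/2\le m\le\rho_1\ell^d$, and draw $\theta$ with $m$ lines from the random model. With probability at least $1-3\eta$, the spectrum $\theta$ is good and the following holds.*

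*Let $\theta'$ be any admissible spectrum with at most $m$ lines. Let $\zeta$ be any spectrum with at most $2\ell^d/R$ lines and coefficients bounded by $\ell^d$. If*

$$
\|x_1(\theta)-x_1(\theta')-x_1(\zeta)\|_\infty\le\varepsilon, \tag{4.2}
$$

*then all but $C_0\sqrt\eta\,\ell^d$ lines of $\theta$ and $\theta'$ can be paired so that frequencies and coefficients differ by at most $\varepsilon\ell^{A_2}$.*

*Proof.* By Turán's theorem, a graph with $v$ vertices and $E$ edges has an independent set of size at least $v^2/(v+2E)$. So (A3) implies:

**(T)** Any $v$ frequencies of an admissible spectrum contain a $3L/\ell$-separated subset of size at least $v^2/(C_1\ell^d)$.

*Frequencies.* Put $\delta=\varepsilon\ell^{A_1}$. Call a line of $\theta'$ *false* if its frequency is farther than $\delta$ from every frequency of $\theta$. Let $\theta'$ and $\zeta$ have $m'$ and $\nu$ lines. We apply Lemma 4.5 to their concatenation, noting that $\varepsilon^{-p\nu}\le e^{2p\ell^d}$.

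First suppose $m'\le(1-\eta)m$. With $h=0$, the probability that $\theta$ is good and has such a competitor is at most $\ell^{C\ell^d}\varepsilon^{\eta m}$.

Next suppose $m'\le m$ and at least $\eta m$ lines are false. By (T) we may take

$$
h=\Big\lceil\frac{\eta^2m^2}{C_1\ell^d}\Big\rceil\ge\frac{\eta^2\rho^2}{4C_1}\,\ell^d .
$$

The probability is then at most $\ell^{C\ell^d-A_1h}$.

Choose $A_1$ large. Both bounds are then at most $\ell^{-\ell^d}$, and there are at most $C\ell^{2d}$ pairs $(m',\nu)$. By Lemma 4.2, with probability at least $1-3\eta$ the spectrum $\theta$ is good and neither case occurs. We work on this event.

Since $2\delta<\ell^{-3}$, condition (A2) pairs the lines of $\theta'$ that are not false with distinct lines of $\theta$. There are at least $(1-2\eta)m$ pairs, which we write as $(f_j,c_j)$ and $(f_j',c_j')$. Let $U$ consist of the frequencies of the unpaired lines and of $\zeta$. Then

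$$
|U|\le3\eta m+2\ell^d/R\le C_0\eta\ell^d .
$$

*Coefficients.* Replace each paired $f_j'$ by $f_j$ in (4.2). This gives scalars $b_g$ with

$$
\Big\|\sum_{j\text{ paired}}(c_j-c_j')\,a_1(f_j)+\sum_{g\in U}b_g\,a_1(g)\Big\|_2\le\ell^C\delta. \tag{4.3}
$$

Put $\delta'=\varepsilon\ell^{A_2}$ with $A_2>A_1$. Suppose $v$ pairs have $|c_j-c_j'|>\delta'$. By (T), there is a set $F$ of at least $v^2/(C_1\ell^d)$ such indices whose frequencies $f_j$ are $3L/\ell$-separated. Let $\Phi_j$, $j\in F$, be their interpolating polynomials from Lemma 4.3.

Suppose $|F|\ge|U|+\eta\ell^d$. The vectors $\lambda\in\mathbb R^F$ for which $Q_\lambda=\sum_j\lambda_j\Phi_j$ vanishes on $U$ form a subspace of dimension at least $\eta\ell^d$. For such $\lambda$, let $u_\lambda$ be the parameter direction that changes each paired $c_j$ by $Q_\lambda(f_j)(c_j-c_j')$ and changes nothing else. It is linear in $\lambda$, and $\|u_\lambda\|_2\ge\delta'\|\lambda\|_2$. Applying $\mathcal F_{Q_\lambda}$ to (4.3) gives

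$$
\|J_0(\theta)u_\lambda\|_2\le\ell^C\delta\|\lambda\|_2 .
$$

So at least $\eta\ell^d$ singular values of $J_0(\theta)$ are at most $\ell^C\delta/\delta'$. All the others are at most $\ell^C$, so

$$
\operatorname{vol}J_0(\theta)\le\ell^{(C-\eta(A_2-A_1))\ell^d}.
$$

For large $A_2$ this contradicts goodness. Hence $|F|\le C_0\eta\ell^d$, and $v\le C_0\sqrt\eta\,\ell^d$. Discarding these $v$ pairs proves the proposition. ∎

#### 4.2.4 Proof of Theorem 2.1

For a cell $I$, let $\theta_I$ consist of the lines $(qf_j^\star\bmod1,\;c_j^\star)$ with $f_j^\star\in I$.

**Lemma 4.6 (Localization).** *There are windows $\chi_I$ of degree at most $\gamma N$, translates of one another, with the following property. For each cell, with probability at least $1-C/\ell-C/R$,*

$$
\|z_I-x_1(\theta_I)-x_1(\zeta_I)\|_\infty\le\varepsilon/4
$$

*for some spectrum $\zeta_I$ with at most $\ell^d/R$ lines and coefficients bounded by $\ell^d$.*

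*Proof.* See Appendix E.

**1) One cell.** The number $m$ of lines of $\theta_I$ is binomial with mean $kq^{-d}$. By Chebyshev's inequality, $\rho\ell^d/2\le m\le\rho_1\ell^d$ except with probability $C\ell^{-d}$. Given $m$, the spectrum $\theta_I$ follows the random model.

Put $\delta'=\varepsilon\ell^{A_2}$. Call the cell *successful* if:

- $m$ lies in the range above;
- the conclusions of Proposition 4.1 and Lemma 4.6 hold;
- no frequency of $\theta_I$ lies within $\delta'$ of the boundary of $[0,1)^d$.

The last condition fails with probability at most $C\ell^d\delta'$. So the cell is successful with probability at least $1-4\eta$.

In a successful cell, round the coordinates of $(\theta_I,\zeta_I)$ toward zero to multiples of $\varepsilon'$. By goodness and (P), the rounded pair is feasible in step 2. The selected pair $(\theta',\zeta')$ therefore has at most $m$ lines in $\theta'$, and

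$$
\|x_1(\theta_I)-x_1(\theta')-x_1(\zeta')+x_1(\zeta_I)\|_\infty\le\varepsilon .
$$

Apply Proposition 4.1, with $\zeta$ formed from $\zeta'$ and the negated lines of $\zeta_I$. All but $C_0\sqrt\eta\,\ell^d$ lines are paired. No pair straddles the boundary of $[0,1)^d$. After step 3, the frequency errors are thus at most $\delta'/q=\delta'\ell/N$ and the coefficient errors at most $\delta'$. Since $\ell\le(\log S)^3$,

$$
\delta'\ell=\frac{8\ell^{A_2+d+2}}{\sqrt S}\le\frac{(\log S)^A}{\sqrt S}\qquad\text{for}\qquad A=3(A_2+d+2)+1 .
$$

**2) All cells.** An unsuccessful cell contributes at most $m+|\Omega|\ell^d$ to the loss. By the Cauchy–Schwarz inequality, its expected contribution is at most $C_0\sqrt\eta\,\ell^d$. Summing over the $q^d$ cells gives

$$
\mathbb E\operatorname{Loss}_\tau\le C_0\sqrt\eta\,N^d .
$$

Since $C_0$ does not depend on $\eta$ and $k\ge\rho N^d/2$, running the argument with a smaller $\eta$ gives the stated bound.

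**3) Running time.** For fixed $s$, all the numbers $z_I(s)$ are obtained by collecting terms with equal $u\bmod q$ and applying one fast Fourier transform of size $q^d$. This costs $O(\ell^dN^d+N^d\log N)$ operations in total. The coefficients of the window cost $O(N\log N+NR+N^d)$.

There are at most $e^{CR}$ possible lines on the search grid. So each cell has at most $\exp(CR\ell^d)\le\exp(CR^{3d+1})$ candidates, and each candidate is tested in $\ell^C$ operations. ∎

## 5 Conclusions

For random line spectra in any dimension, the density at which precise estimation breaks down is given by counting parameters. Below it, a constant SNR suffices to estimate all but a small fraction of the lines, with errors within a power of $\log S$ of the single-line CRB. For fixed SNR the cost is nearly linear in the number of samples. The smaller densities reached by Hankel matrices are therefore not a barrier to polynomial-time estimation.

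We have not determined whether the factor $(\log S)^A$ can be removed, or what SNR is needed to recover every line. It is also open whether a convex program, or another practical method, can replace the local search.

## Appendix A: Proof of Lemma 4.1

Let $\mathcal H$ be the real span of the vectors $c\,a_\Gamma(f)$ with $c\in\mathbb F$. It is $\mathbb C^\Gamma$ if $\mathbb F=\mathbb C$, and the space of vectors with $v(-s)=\overline{v(s)}$ if $\mathbb F=\mathbb R$. Its real dimension is $r|\Gamma|$.

The Jacobian columns of a line $\xi=(f,c)$ with $c\ne0$ span

$$
T_\xi=\big\{\big((\alpha+2\pi i\,c\,\beta\cdot s)\,e(f\cdot s)\big)_{s\in\Gamma}:\ \alpha\in\mathbb F,\ \beta\in\mathbb R^d\big\}.
$$

If $(\alpha,\beta)\ne0$, this vector has at most $H<|\Gamma|$ zero entries. In particular $\dim T_\xi=p$.

Take independent lines $\xi,\xi_1,\xi_2,\dots$ with uniform frequencies and standard Gaussian coefficients in $\mathbb F$. By analyticity, the dimension of $T_{\xi_1}+\dots+T_{\xi_j}$ is almost surely constant. So is

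$$
n_j=\dim\big(T_\xi\cap(T_{\xi_1}+\dots+T_{\xi_j})\big).
$$

The sequence $n_j$ is nondecreasing and bounded by $p$. If the lemma fails, then $n_{m-1}\ge1$. Hence $n_j=n_{j+1}\ge1$ for some $j\le m+p$.

For this $j$, put $E_i=T_{\xi_{i+1}}+\dots+T_{\xi_{i+j}}$. Comparing dimensions gives, almost surely,

$$
T_\xi\cap E_i=T_\xi\cap(E_i+E_{i+1})=T_\xi\cap E_{i+1}.
$$

So the nonzero space $T_\xi\cap E_0$ lies in $E_j$, which is independent of $\xi,\xi_1,\dots,\xi_j$. By Fubini's theorem there is a deterministic vector $u$, with at most $H$ zero entries, that lies in $E_j$ almost surely.

Let $V$ be the space of all vectors that lie in $E_j$ almost surely. Then $\dim V\le pj$. For $c_0\in\mathbb F$ with $|c_0|=1$, entrywise multiplication by $c_0a_\Gamma(g)$ maps $T_{(f,c)}$ onto $T_{(f+g,c_0c)}$. It preserves the law of $E_j$, and hence it preserves $V$. So $V$ contains the entrywise product of $u$ with every vector of $\mathcal H$. These products form a space of dimension at least $r(|\Gamma|-H)>pj$, a contradiction. ∎

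## Appendix B: Proof of Lemma 4.2

**Admissibility.** By the density bound and Markov's inequality, all coefficients satisfy $2\ell^{-2d}\le|c_j|\le\ell^d/2$ except with probability $C\ell^{-d}$. By a union bound, the frequencies are $2\ell^{-3}$-separated except with probability $C\ell^{-d}$.

The number of ordered pairs $i\ne j$ with $|f_i-f_j|<4L/\ell$ has mean at most $|\Omega|^2(8L)^d\ell^d$. The indicators of distinct unordered pairs are pairwise independent, by translation invariance. So the variance is at most $C\ell^d$, and the number is at most $2|\Omega|^2(8L)^d\ell^d$ except with probability $C\ell^{-d}$.

Since $\rho_1<|\Omega|$, these bounds give property 1 with probability at least $1-\eta$.

**Volume.** As $\Omega_{2\gamma}$ is open, $\liminf_{\ell\to\infty}\ell^{-d}|\Lambda_0|\ge|\Omega_{2\gamma}|$. A hyperplane contains at most $C\ell^{d-1}$ points of $\Lambda_0$. So Lemma 4.1 applies.

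Multiply $J_0$ by $2$ and divide its frequency columns by $2\pi$. Each entry becomes a Laurent polynomial in the exponentials of the frequency coordinates and a polynomial in the real coordinates of the $c_j$, with coefficients in $\mathbb Z[i]$. Let $\Delta$ be a maximal minor of this matrix that is not identically zero. By the Cauchy–Binet formula, $\operatorname{vol}J_0\ge2^{-pm}|\Delta|$.

By Jensen's formula, the mean of $\log|P|$ over the unit circle is at least the logarithm of the modulus of the leading coefficient of $P$. Apply this to one frequency coordinate at a time. It gives

$$
\mathbb E\log|\Delta|\ge\mathbb E\log|\Delta_0(c_1,\dots,c_m)|,
$$

where $\Delta_0$ is the lexicographically leading coefficient of $\Delta$. It is a nonzero polynomial over $\mathbb Z[i]$ in $rm$ real variables. Its degree in each variable is at most $d$, because $c_j$ occurs in only $d$ columns, and linearly.

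Let $X$ be one of these variables, and let $Z$ be any complex measurable function of the others. For $0<t\le1$,

$$
\mathbb P(|X-Z|<t)\le t+4B\sqrt t .
$$

This is immediate for $\mathbb F=\mathbb R$. For $\mathbb F=\mathbb C$, the other coordinate of the same coefficient exceeds $t^{-1/2}$ in modulus with probability at most $t$, and the rest of the event has area at most $4\sqrt t$. It follows that $\mathbb E\log|X-Z|\ge-C$.

Now factor $\Delta_0$ in one variable at a time, passing to the leading coefficient at each step. Each step loses at most $Cd$ in the expected logarithm. The last leading coefficient is a nonzero Gaussian integer, so it has modulus at least $1$. Therefore

$$
\mathbb E\log\operatorname{vol}J_0\ge-Cm .
$$

By Hadamard's inequality, $\log\operatorname{vol}J_0\le Y:=p\sum_j\log\big(\ell^C(1+|c_j|)\big)$. The variable $Y-\log\operatorname{vol}J_0$ is nonnegative and has mean at most $C\ell^d\log\ell$. Since $Y\ge0$, Markov's inequality gives property 2 with probability at least $1-\eta$. ∎

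## Appendix C: Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** Let $K$ be the tensor product of Fejér kernels of degree $\lfloor\gamma\ell/5\rfloor$, normalized so that $K(0)=1$. Writing $f^{(b)}$ for the coordinates of $f$,

$$
0\le K(f)\le\prod_{b=1}^d\min\Big\{1,\ \big(\tfrac25\gamma\ell\,|f^{(b)}|\big)^{-2}\Big\}.
$$

A half-open cube of side $L/\ell$ contains at most one $g_j$. For $j\ne i$, some coordinate of $g_j-g_i$ has size at least $L/\ell$. Summing over cubes gives $\sum_{j\ne i}K(g_j-g_i)\le C_d(\gamma L)^{-2}$ when $\gamma L\ge1$. Choose $L$ so that this is at most $1/2$. The inverse $M$ of the matrix $(K(g_i-g_j))$ then has absolute row sums at most $2$. Take $\Phi_i=\sum_jM_{ij}K(\cdot-g_j)$. ∎

**Proof of Lemma 4.4.** Suppose columns are split into groups $G_1,G_2,\dots$, and a linear map $\mathcal F_i$ kills the groups before $G_i$. Then

$$
\operatorname{vol}[G_1,G_2,\dots]\ge\prod_i\|\mathcal F_i\|^{-|G_i|}\operatorname{vol}(\mathcal F_iG_i). \tag{C.1}
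$$

Indeed, the left side equals $\prod_i\operatorname{vol}(\Pi_iG_i)$, where $\Pi_i$ projects onto the orthogonal complement of the earlier groups, and $\mathcal F_i=\mathcal F_i\Pi_i$. Empty groups are omitted.

The columns of $J_0(\theta)$ have norm at most $\ell^C$. By goodness, every subset of them has volume at least $\ell^{-C\ell^d}$. Also, differentiating (4.1) shows that $\mathcal F_Q$ kills all the columns of a line at which $Q$ and $\nabla Q$ vanish.

Call a line of $\theta$ the *partner* of $f_i'$ if its frequency is at distance less than $\ell^{-3}/2$ from $f_i'$. By (A2), there is at most one. Let $g_i$ be its frequency, and let $g_i=f_i'$ if there is no partner. Call the other lines of $\theta$ the *bulk*.

The sets $\{f_i'\}$ and $\{g_i\}$ are both $L/\ell$-separated, so $h\le C\ell^d$. Let $\Phi_i$ and $\tilde\Phi_i$ be their interpolating polynomials. Put

$$
\psi(f)=\sum_{b=1}^d\sin^2(\pi f^{(b)}),\qquad\text{so that}\qquad 4|f|^2\le\psi(f)\le C|f|^2 .
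$$

All polynomials below have degree at most $4(\gamma\ell/5+1)\le\gamma\ell$ and supremum at most $\ell^C$. We apply (C.1) in three stages.

*Partners.* The first group consists of the columns of all partners, and its map is restriction to $\Lambda_0$. It contributes at least $\ell^{-C\ell^d}$.

*One column for each line of $\xi$.* Put $W_i=(\Phi_i\tilde\Phi_i)^2$. Let $P_i=W_i\,\psi(\cdot-g_i)$ if $f_i'$ has a partner, and let $P_i=W_i$ otherwise. Use the map $x\mapsto(\mathcal F_{P_i}x)(0)$, which sends $c\,a_1(f)$ to $c\,P_i(f)$. It kills the columns of all partners and of all other lines of $\xi$.

If there is no partner, select the column $a_1(f_i')$, whose image is $1$.

Otherwise put $t=|f_i'-g_i|$, so that $\delta\le t<\ell^{-3}/2$, and let $b$ be a coordinate attaining this distance. Bernstein's inequality gives $|\nabla W_i|\le C\ell$ and $\tilde\Phi_i(f_i')\ge1-C\ell t$. Hence $W_i(f_i')\ge1/2$, and

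$$
|\partial_bP_i(f_i')|\ge\tfrac\pi2\sin(2\pi t)-C\ell t^2\ge t .
$$

Select the column $c_i'\,\partial_ba_1(f_i')$. In both cases the selected column contributes at least $\ell^{-C}\delta$.

*Bulk.* A bulk frequency $g$ is at distance at least $\ell^{-3}/2$ from all $f_i'$ and $g_i$. The polynomial

$$
Q_g(f)=1-\sum_i\Phi_i(f)\,\frac{\psi(f-g)}{\psi(f_i'-g)}
$$

equals $1$ at $g$ and vanishes at every $f_i'$. Define $\tilde Q_g$ in the same way from $\tilde\Phi_i$ and $g_i$, and set

$$
Q=\sum_{g\text{ bulk}}(Q_g\tilde Q_g)^2 .
$$

Then $\mathcal F_Q$ kills all earlier columns, and $Q\ge1$ at each bulk frequency.

For a bulk line $(f,c)$, differentiating (4.1) gives $\mathcal F_QJ_1(f,c)=J_0(f,c)M$. Here $M$ acts on a coefficient direction $\alpha\in\mathbb F$ and a frequency direction $\beta\in\mathbb R^d$ by

$$
(\alpha,\beta)\mapsto\big(Q(f)\alpha+(\beta\cdot\nabla Q(f))\,c,\ Q(f)\beta\big).
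$$

This uses that $Q$ is real. Since $\det M=Q(f)^p\ge1$, the bulk contributes at least $\ell^{-C\ell^d}$.

By (C.1), the $pm+h$ selected columns have volume at least $\ell^{-C\ell^d}\delta^h$. They have $2|\Lambda_1|\le C\ell^d$ real rows, so the Cauchy–Binet formula gives the required minor. ∎

## Appendix D: Proof of Lemma 4.5

Put $\Psi(\theta,\theta'')=x_1(\theta)-x_1(\theta'')$, regarded as a real vector, and let $D=pm+h$. Let $\mu=\ell^{-C\ell^d}(\delta/2)^h$ be the bound of Lemma 4.4 at distance $\delta/2$. Let $\mathcal Z$ be the compact set of pairs $(\theta,\theta'')$ such that:

- all coefficients are bounded by $2\ell^d$;
- all real coordinates of $\Psi$ are bounded by $2\varepsilon$;
- the derivative of $\Psi$ has a minor of order $D$ with modulus at least $\mu$.

**The volume of $\mathcal Z$.** There are at most $e^{C\ell^d}$ choices for the rows and columns of the minor. Fix one choice, and fix the variables outside the chosen columns. These variables range over a set of measure at most $\ell^{C\ell^d}$.

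What remains is a map $G$ from $D$ variables to $\mathbb R^D$. Let $E$ be the set on which $|\det G'|\ge\mu$ and $\|G\|_\infty\le2\varepsilon$. The area formula gives

$$
\mu\,|E|\le\int_{[-2\varepsilon,2\varepsilon]^D}\#\big(E\cap G^{-1}(v)\big)\,dv .
$$

Replace each frequency coordinate by its exponential and clear denominators. The equation $G=v$ becomes a system of $D$ polynomial equations in $D$ variables, each of degree at most $\ell^C$. Distinct solutions in $E$ give distinct nondegenerate, hence isolated, complex solutions. By Bézout's theorem, the number of isolated solutions is at most the product of the degrees, which is at most $\ell^{CD}$. Therefore

$$
|\mathcal Z|\le\ell^{C\ell^d}\,\varepsilon^{pm+h}\,\delta^{-h}.
$$

**The sections of $\mathcal Z$.** Suppose $\theta$ belongs to the event of the lemma, with competitor $\theta''$. Move each real coordinate of $\theta''$ by at most $\varepsilon'$. By (P), the misfit stays below $2\varepsilon$. The $h$ distinguished lines still satisfy the hypotheses of Lemma 4.4, with $\delta/2$ in place of $\delta$. So the section of $\mathcal Z$ above $\theta$ has measure at least $(\varepsilon')^{pm''}$.

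By Fubini's theorem, the set of $\theta$ with such a large section has measure at most $|\mathcal Z|(\varepsilon')^{-pm''}$. The density of $\theta$ is at most $B^m$, and $\varepsilon'=\varepsilon\ell^{-2d-2}$. This gives the stated probability. ∎

## Appendix E: Proof of Lemma 4.6

**The window.** If $q=1$, take $\chi_I=1$ and let $\zeta_I$ be empty. Only the noise estimate below is then needed. Suppose $q>1$, so that $\ell\ge R^3$.

Put $n=\lceil R\rceil$ and $M=2\lfloor\gamma N/(2n)\rfloor+1$, so that $M\ge\gamma N/(2n)$. The polynomial

$$
\Big(\frac{\sin\pi Mu}{M\sin\pi u}\Big)^{2n},\qquad u\in\mathbb T,
$$

has degree at most $\gamma N$. It is at least $4^{-n}$ for $|u|\le1/(2M)$, and at most $(2M|u|)^{-2n}$ everywhere. So the proportion of its integral outside $|u|\le3/M$ is at most $6\cdot9^{-n}$.

Let $K$ be the tensor product of $d$ copies, normalized to have integral $1$. Its mass outside $|f|\le\kappa:=3/M$ is at most $e^{-R}$, and $\kappa\le CR/N$. Set $\chi_I=\mathbf 1_I*K$. Then $0\le\chi_I\le1$ and $\|\chi_I\|_{L^2}^2\le q^{-d}$. Moreover,

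$$
z_I(s)=\sum_j\chi_I(f_j^\star)\,c_j^\star\,e(qf_j^\star\cdot s)+\sum_u\hat\chi_I(u)\,w(qs+u).
$$

**Boundary lines.** Let $\zeta_I$ consist of the lines $\big(qf_j^\star\bmod1,\ (\chi_I-\mathbf 1_I)(f_j^\star)\,c_j^\star\big)$ for which $f_j^\star$ is within $\kappa$ of the boundary of $I$. Their expected number is at most

$$
Ck\kappa q^{1-d}\le CR\ell^{d-1}\le C\ell^d/R^2 .
$$

So there are at most $\ell^d/R$ of them, except with probability $C/R$. Their coefficients are bounded by $\ell^d$, except with probability $C\ell^{-d}$.

**Leakage.** Outside this boundary layer, the integral of $|\chi_I-\mathbf 1_I|$ is at most $2q^{-d}e^{-R}$. So the sum of $|c_j^\star|\,|(\chi_I-\mathbf 1_I)(f_j^\star)|$ over the remaining lines has mean at most $C\ell^de^{-R}$. It is at most $\ell^{d+1}e^{-R}=\varepsilon/8$, except with probability $C/\ell$.

**Noise.** The noise in each $z_I(s)$ has variance at most $\sigma^2q^{-d}\le\ell^de^{-2R}$. By Chebyshev's inequality and a union bound, it is at most $\varepsilon/8$ for all $s\in\Lambda_1$, except with probability $C\ell^{-2}$. ∎

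## Appendix F: Proof of Theorem 2.2

Write $x=x_\Lambda(\theta^\star)$. The vectors $a_\Lambda(f)$ span a space of dimension $|\Lambda|$ over $\mathbb F$. By analyticity, a random one almost surely avoids any fixed proper subspace of that space. So the derivative of $x$ with respect to the coefficients has rank $r\min\{k,|\Lambda|\}$ almost everywhere.

Let $T$ be a set of more than $k^\star$ indices, and let $f_T$ be the corresponding frequencies. Almost everywhere, the map $\theta^\star\mapsto(x,f_T)$ has rank at least

$$
d|T|+r\min\{k,|\Lambda|\}>r|\Lambda| ,
$$

while $\theta^\star\mapsto x$ has rank at most $r|\Lambda|$. Both ranks are constant on an open set of full measure. By the constant rank theorem, this set is covered by countably many charts with coordinates $(u,v)$ in which $x$ depends only on $u$ and $\partial f_T/\partial v\ne0$.

For any measurable $g$ and any fixed $u$, the set of $v$ with $f_T=g(x)$ has measure zero. By Fubini's theorem, $\mathbb P(f_T=g(x))=0$. So the conditional law of $f_T$ given $x$ almost surely has no atoms. By compactness of the torus and dominated convergence,

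$$
\omega_T(\tau):=\mathbb E\,\sup_{g\in(\mathbb T^d)^T}\mathbb P\big(|f_T-g|\le\tau/N\ \big|\ x\big)\longrightarrow0\qquad(\tau\to0).
$$

Given $x$, the output of any estimator is independent of $f_T$. There are at most $(2k)^k$ ways to assign estimated frequencies to the indices in $T$. The theorem follows with $\omega=(2k)^k\sum_{|T|>k^\star}\omega_T$. ∎
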